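# Self-Stabilization of Critical Clusters at Near-Minimum Cost in Linearized Uniform Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the critical clusters of a droop-controlled microgrid can be stabilized at nearly minimum cost without being identified. Each inverter lowers its droop gains in response to its own squared frequency and voltage deviations, and restores them according to its own marginal cost. No communication, probing signal, network data or value of the stability threshold is used. The results concern the linearized, unloaded fifth-order model with a uniform $R/X$ ratio $\rho$, droop ratio $k$ and filter time constant, driven by nondegenerate white load noise. They assume a single, transversally crossed stability threshold, which we prove to exist whenever $4\rho k\ge1$. Consider any connected network, started at or below its nominal gains, whether stable or not. In the limit of slow adaptation and a long horizon, the expected fraction of time with stabilizing gains tends to one. The mean cost then differs from the optimum of the centralized semidefinite program by at most a constant times a weighted noise intensity. This constant is independent of the topology, the number of inverters and the convex costs, and the linear order of the bound is sharp.

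## I. Introduction

Small-signal instability of droop-controlled microgrids is driven by *critical clusters*, which are groups of tightly connected inverters [1]. Gorbunov, Vorobev and Peng [2] made this notion exact for uniform $R/X$ and droop ratios. Their model splits into two-bus equivalents, one for each eigenvalue of a weighted Laplacian matrix, and stability is lost when the largest eigenvalue reaches a threshold $\mu_{cr}$. The corresponding eigenvector tells an operator which inverters to retune.

That procedure needs a model of the whole network, as does the later selection of gains by semidefinite programming in [3]. Decentralized certificates [3]–[5] need less information, but they are sufficient conditions and do not minimize the retuning. In [2], however, one eigenvector describes both how much each inverter affects a cluster and how strongly it oscillates with that cluster. This suggests a question: *can the inverters find the cheapest stabilizing gains by reacting only to their own oscillations?*

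The rule studied here has a classical form. Adaptation driven by a squared output, with leakage, is a standard way to obtain bounded signals [6], [7], and feedback can tune a system to the edge of instability [8]. Local variances drive Lagrange multipliers in the whitening circuit of [9], and a related amplitude feedback appears in analog spin solvers [10]. In those circuits the fast dynamics are designed for the optimization. In power systems, the closest work is [11], which uses self-adjointness of a linearized Volt/VAR model to obtain gradients from local trajectories. Here the plant is oscillatory, is not a gradient flow and may start unstable, and the constraint is its exact stability region. We know of no earlier local rule that is proved to approach the constrained optimum for this plant.

For the model and the limit stated in the abstract, the contributions are as follows:

1. The rule bounds the mean-square oscillation and gives a positive mean stability margin (Theorems IV.1 and IV.3).
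2. Its mean cost approaches the centralized optimum, up to an error of sharp order with a network-independent constant (Theorem IV.6). Repeated critical eigenvalues are allowed.
3. The single-threshold property, which [2] states without proof, is proved for $4\rho k\ge1$ and shown to fail for some other parameters (Section III-B).

## II. Problem Statement

Consider a connected network of $v\ge2$ inverters. Let $\mathcal B$ be its Kron-reduced Laplacian, with line weights $1/X^{ij}$. Inverter $i$ has frequency droop $m_i$ and voltage droop $m_i/k$. Put $d_i=1/m_i$, $M=\operatorname{diag}(m_i)$ and $D=M^{-1}$.

The eigenvalues of $C=M\mathcal B$ are $0=\mu_1<\mu_2\le\dots\le\mu_v$. The condition $\mu_v\le\mu_{cr}$ describes the closed convex region
$$\mathcal R=\{d:\ \mu_{cr}D\succeq\mathcal B\}.$$
Increasing any coordinate of a point of $\mathcal R$ keeps it in $\mathcal R$.

The nominal setting $d^0$, with $m_i^0=1/d_i^0$, may be unstable. In the two-area example of [2], for instance, $\mu_v\approx2.06$ exceeds the threshold. Lowering a droop gain alters power sharing, and we give this a cost $c_i(d_i)$, $d_i\ge d_i^0$. Each $c_i$ is convex and not identically zero, has a locally Lipschitz derivative, and satisfies $c_i(d_i^0)=c_i'(d_i^0)=0$. With $c(d)=\sum_i c_i(d_i)$, a fully informed operator would solve
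$$c^*=\min\{c(d):\ d\ge d^0,\ d\in\mathcal R\}.\tag{1}$$
Let $d^*$ be a minimizer.

We compare this with the local rule
$$\dot d_i=\sigma\big[\eta\,e_i-c_i'(d_i)\big],\qquad e_i=\omega_i^2+V_i^2.\tag{2}$$
Here $\omega_i$ and $V_i$ are the frequency and voltage deviations of inverter $i$. The parameters $\sigma,\eta>0$ are common to all inverters.

## III. Modeling Approach

### A. The state-space model with adjustable gains

We use the model of [2], linearized at the flat, unloaded operating point. Time is measured in units of $1/\omega_0$, and $T=\omega_0\tau$ is the filter time constant. The droop gains act on the filtered powers $p,q$, so that
$$\dot\theta=\omega=-Mp,\qquad V=-Mq/k.$$
With $\xi=\mathcal B\theta$, the equations are
$$\begin{aligned}
\dot\xi&=\mathcal B\omega,\\
\dot p&=(P-p)/T+\zeta^p, & \dot P&=\mathcal BV-\rho P-Q,\\
\dot q&=(Q-q)/T+\zeta^q, & \dot Q&=-\xi+P-\rho Q,
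\end{aligned}\tag{3}$$
where $\rho,k,T>0$. For constant gains and no noise, this is the fifth-order model of [2].

The Gaussian white noise $(\zeta^p,\zeta^q)$ represents local load fluctuations. Its intensity is any positive definite $2v\times2v$ matrix $\Sigma$. Let $\Sigma_i$ be the sum of the two diagonal entries belonging to bus $i$, and define
$$\nu=\sum_i m_i^0\Sigma_i.$$

The state is $x=(\xi,p,q,P,Q)$, where the entries of each of $\xi,P,Q$ sum to zero. We take any deterministic $x(0)$ and $d(0)\ge d^0$. Rule (2) preserves $d\ge d^0$. Hence (3) is linear in $x$ with bounded coefficients, and solutions exist for all time.

### B. Clusters and the stability threshold

For fixed $d$, choose eigenvectors $C\psi_j=\mu_j\psi_j$ with $\psi_j^TD\psi_l=\delta_{jl}$. Then $\sum_j\psi_j\psi_j^T=M$. As in [2], the cluster coordinates
$$x_j=(\psi_j^T\xi,\ \psi_j^Tp,\ \psi_j^Tq,\ \psi_j^TP,\ \psi_j^TQ)$$
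have drift $A_{\mu_j}x_j$, where
$$A_\mu=\begin{bmatrix}0&-\mu&0&0&0\\0&-1/T&0&1/T&0\\0&0&-1/T&0&1/T\\0&0&-\mu/k&-\rho&-1\\-1&0&0&1&-\rho\end{bmatrix}.$$
Only the second and third entries of $x_1$ can be nonzero, and its drift is $-x_1/T$. The eigenvalues of $A_\mu$ are the roots of
$$\chi_\mu(s)=ksg^2(s+\rho)^2+(sg+\mu)(kg+\mu),\qquad g=1+Ts.$$

**Assumption A.** There is $\mu_{cr}>0$ such that $A_\mu$ is Hurwitz exactly for $0<\mu<\mu_{cr}$. At $\mu_{cr}$, one simple pair $\lambda,\bar\lambda\ne0$ lies on the imaginary axis, with $\mathrm d\operatorname{Re}\lambda/\mathrm d\mu>0$, and the other eigenvalues are stable.

**Lemma III.1.** *Assumption A holds for every $T>0$ if $4\rho k\ge1$.*

*Proof.* The roots of $\chi_0$ are $0$, $-1/T$ (twice) and $-\rho\pm j$. For small $\mu>0$, the first moves to $-\mu/(1+\rho^2)+O(\mu^2)$, so $A_\mu$ is Hurwitz. Also $\chi_\mu(0)\ne0$ for $\mu>0$.

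It therefore suffices to show that $(\Omega,\mu)\mapsto\chi_\mu(j\Omega)$ has exactly one zero with $\Omega,\mu>0$, and that its Jacobian is nonsingular there. Nonsingularity means that the root is simple and crosses transversally.

Put $\beta=kT$, $\epsilon=2\rho k\ge1/2$ and $y=T\mu/(1+T^2\Omega^2)$. Dividing $\chi_\mu$ by $ksg^2$ and separating real and imaginary parts gives
$$\beta\Omega^2=(\beta+y)f(y),\qquad f(y)u(y)=\frac kT=\frac{\epsilon^2}{4\beta\rho^2},\tag{4}$$
where
$$f(y)=1-y+\frac{\beta\rho^2-y^2}{\beta+y},\qquad u(y)=y-1+\frac\epsilon y>0.$$
The function $f$ decreases from $1+\rho^2$ to $-\infty$, and $fu\to\infty$ as $y\downarrow0$. So it is enough to prove $(fu)'<0$ at every solution of (4).

Suppose that $(fu)'\ge0$ at a solution. Then $u'>0$, so $y>\sqrt\epsilon$. With $n=y/\sqrt\epsilon$,
$$u\ge\sqrt\epsilon\,(n+n^{-1}-\sqrt2)\ge\sqrt\epsilon\,n/2,\qquad u'=1-n^{-2}<n/2.$$
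Hence $u>\sqrt\epsilon/2$ and $\ell:=u/u'>\sqrt\epsilon$. Put $\varphi=\beta\rho^2/(\beta+y)$. Since $-f'\ge1+\varphi/(\beta+y)$,
$$\frac1\ell\ge\frac{-f'}f\ge\frac1f+\frac{\varphi}{f(\beta+y)}.$$
Thus $f>\ell>1/\sqrt2$, and $\varphi>f-(1-1/\sqrt2)>f/2$. It follows that
$$\frac1\ell\ge\frac1{2f}+\frac1{2f}+\frac1{2(\beta+y)}.$$
The arithmetic–geometric mean inequality gives $f^2(\beta+y)\ge27\ell^3/8$. Now (4) yields the contradiction
$$\epsilon^2=4\varphi(\beta+y)fu>2f^2(\beta+y)u>\tfrac{27}8\epsilon^2.\qquad\blacksquare$$

*Remark.* Assumption A can fail. For $\rho=0.1$, $k=0.5$ and $T=300$,
$$\chi_\mu/k=90000s^5+18600s^4+91021s^3+(606.2+600\mu)s^2+(1.01+302\mu)s+\mu+2\mu^2.$$
By the Hermite–Biehler test, this polynomial is unstable at $\mu=15$ and Hurwitz at $\mu=28$.

## IV. Self-Tuning Theory

Assumption A is in force throughout. Write
$$\langle F\rangle=\frac1t\,\mathbb E\int_0^tF(x(t'),d(t'))\,\mathrm dt'.$$
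Unless stated otherwise, limits are taken along any sequence with
$$\sigma\to0,\qquad\sigma t\to\infty,\tag{5}$$
all other data being fixed. We may assume $\sigma\le1$ in this limit.

The letter $K$ denotes varying constants that are independent of $\sigma$ and $t$. A *structural* constant depends only on the network, $\rho,k,T,d^0$, the costs and an upper bound for $\eta\operatorname{tr}\Sigma$.

Let $\mathcal L_0$ be the generator of (3) with frozen gains. The adaptive system has generator
$$\mathcal L=\mathcal L_0+\sigma(\eta e-\nabla c)\cdot\nabla_d.$$
Let $U\ge0$ be twice continuously differentiable in $x$ and once in $d$, and let $F_1,F_2\ge0$. Itô's formula, stopping and monotone convergence give
$$\mathcal LU\le F_1-F_2\quad\Longrightarrow\quad\langle F_2\rangle\le\langle F_1\rangle+U(x(0),d(0))/t.\tag{6}$$

We also fix a convex $C^2$ function $\Theta$ that vanishes on $(-\infty,1]$ and has slope one on $[2,\infty)$.

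### A. Bounded oscillations

Put $\bar p=\xi/(1+\rho^2)$, and measure the powers from their steady-state values:
$$z=(z_p,z_q,z_P,z_Q)=(p-\bar p,\ q+\rho\bar p,\ P-\bar p,\ Q+\rho\bar p).$$
Define
$$\Phi=\eta\,(d\cdot e+|z|^2)+\tfrac12\,d\cdot\nabla c.$$
The vectors $z$ and $p$ determine $x$, and $p_i^2\le d_i^2e_i$. Hence $\eta|x|^2\le K\Phi$ on every bounded set of $d$, with $K$ independent of $\eta$. Since $d_ic_i'(d_i)\to\infty$ as $d_i\to\infty$, the sublevel sets of $\Phi$ are compact.

**Theorem IV.1.** *There are structural constants $b,r$ such that $\limsup_{t\to\infty}\langle\Phi\rangle\le b$ for every $\sigma>0$. In particular,*
$$\limsup_{t\to\infty}\Big\langle\sum_i d_i(\omega_i^2+V_i^2)\Big\rangle\le b/\eta.$$
*In the limit (5),*
$$\limsup\langle\Phi\rangle\le b,\qquad\big\langle(1+\Phi)\,1_{\{|d|_1\ge r\}}\big\rangle\to0.\tag{7}$$

*Proof.* By (3), the drift of $z$ is $Hz+F(\omega,V)$, where $H$ and the linear map $F$ do not depend on $d$. The eigenvalues of $H$ are $-1/T$ and $-\rho\pm j$. If $H^TX+XH=-I$, then
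$$\mathcal L_0(z^TXz)\le-\tfrac12|z|^2+K(\mathbf1\cdot e+\operatorname{tr}\Sigma).$$
The function $S_0=\theta^T\mathcal B\theta/(2+2\rho^2)$ is a quadratic form in $\xi$, and
$$\mathcal L_0S_0=\bar p\cdot\omega=-\omega^TD\omega-z_p\cdot\omega.$$
Since $q=-\rho p+\rho z_p+z_q$ and $m_i\le m_i^0$, we also have $d\cdot e\le K(\omega^TD\omega+|z|^2)$.

Take $S=\alpha_1S_0+\alpha_2z^TXz$, choosing first $\alpha_1$ and then $\alpha_2$ large. Then $S\ge0$ is independent of $d$, and
$$\mathcal L_0S\le-2\,d\cdot e-|z|^2+b_0(\mathbf1\cdot e+\operatorname{tr}\Sigma)\tag{8}$$
for a structural constant $b_0\ge\max_i d_i^0$.

Let $W=\sigma\eta S+\frac12|d-b_0\mathbf1|^2$. The terms in $\mathbf1\cdot e$ cancel in $\mathcal LW$. Moreover, $(d_i-b_0)c_i'\ge\frac12d_ic_i'-b_0c_i'(2b_0)$. Hence
$$\mathcal LW\le\sigma(b-\Phi)$$
for any $b\ge b_0\sum_ic_i'(2b_0)+b_0\eta\operatorname{tr}\Sigma$. By (6), $\langle\Phi\rangle\le b+W(0)/(\sigma t)$, which proves the bounds on $\langle\Phi\rangle$.

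For $\sigma\le1$, there is a structural $W_0>0$ such that $W\le W_0$ on $\{\Phi\le2b\}$. The gradient of $W$ in $(p,q)$ has norm at most $K\sigma|z|$. Therefore
$$\mathcal L\,\Theta(W/W_0)\le-\frac{\sigma}{2W_0}\Theta'(W/W_0)\,\Phi+K\sigma^2\Phi.$$
By (6), $\langle\Phi\,1_{\{W\ge2W_0\}}\rangle\to0$. Choose $r$ so that $|d|_1\ge r$ forces $W\ge2W_0$, and hence $\Phi>2b$. This proves (7). ∎

### B. Stability margins

Let $J=\operatorname{diag}(0,1,k^{-2},0,0)$, so that $d\cdot e=\sum_jx_j^TJx_j$. For $0<\mu<\mu_{cr}$, define
$$\Pi_\mu=\Big(1-\frac{\mu}{\mu_{cr}}\Big)\int_0^\infty e^{A_\mu^Tt}Je^{A_\mu t}\,\mathrm dt,\qquad\kappa(\mu)=[\Pi_\mu]_{22}+[\Pi_\mu]_{33}.$$
Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of $\kappa$. They depend only on $\rho,k,T$.

**Lemma IV.2.** *For $\mu>0$, the system $A_\mu$ is controllable from, and observable through, its second and third coordinates. The matrix $\Pi_\mu$ extends analytically through $\mu_{cr}$. Moreover, $\kappa(0+)=\frac T2(1+k^{-2})$ and $0<\kappa_-\le\kappa_+<\infty$.*

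*Proof.* Suppose that the second and third entries of a right eigenvector vanish. Rows 2, 3 and 5 of $A_\mu$ then force the other entries to vanish. For a left eigenvector, columns 2, 3 and 4 do the same. This proves the first claim.

Near $\mu_{cr}$, let $E_\mu$ be the spectral projector of $\lambda$. The integral equals
$$\frac{\operatorname{Re}(E_\mu^*JE_\mu)}{-\operatorname{Re}\lambda}$$
plus a function analytic in $\mu$. By transversality, $(1-\mu/\mu_{cr})/(-\operatorname{Re}\lambda)$ is analytic and positive at $\mu_{cr}$. This gives the extension, and the first claim gives $\kappa(\mu_{cr})>0$.

As $\mu\downarrow0$, one eigenvalue is asymptotic to $-\mu/(1+\rho^2)$, and the others stay away from the imaginary axis. The left null vector of $A_0$ is $(1,0,0,0,0)$. The second and third unit vectors therefore excite the slow mode with amplitude $O(\mu)$, and this mode contributes $O(\mu)$ to $\kappa$. Under $A_0$, both vectors decay as $e^{-t/T}$, which gives $\kappa(0+)$. Thus $\kappa$ is continuous and positive on $[0,\mu_{cr}]$. ∎

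**Theorem IV.3.** *There is a structural constant $a>0$ such that, in the limit (5),*
$$\big\langle1_{\{\mu_v\ge\mu_{cr}\}}\big\rangle\to0,\qquad\liminf\Big\langle1-\frac{\mu_v}{\mu_{cr}}\Big\rangle\ge a\,\eta\,\lambda_{\min}(\Sigma).$$

*Proof.* We use limits of occupation measures, as in stochastic averaging [12]. Let $\mathcal V_{t_0}(d)$ be the expectation of $d\cdot e$ at time $t_0$ for the frozen system started at $x=0$. It is bounded and continuous on $\{d\ge d^0\}$, and it increases to a limit $\mathcal V_\infty(d)$ as $t_0\to\infty$. Any other deterministic starting point adds a nonnegative term to this expectation.

Let $u_\sigma(x,d)$ be the same expectation for the adaptive system started at $(x,d)$. If $(x_n,d_n,\sigma_n)\to(x,d,0)$, the solutions driven by the same noise converge pathwise on $[0,t_0]$. By Fatou's lemma, $u_\sigma\ge\mathcal V_{t_0}-o(1)$ uniformly on compact sets.

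The Markov property and Theorem IV.1 give
$$\langle u_\sigma\rangle=\frac1t\,\mathbb E\int_{t_0}^{t+t_0}d\cdot e\,\mathrm dt'\le\frac b\eta+o(1).$$
By (7), the occupation measures of $(x,d)$ are tight. Hence every weak limit $\pi$ of their $d$-marginals satisfies $\int\mathcal V_{t_0}\,\mathrm d\pi\le b/\eta$. Letting $t_0\to\infty$ gives
$$\int\mathcal V_\infty\,\mathrm d\pi\le b/\eta.$$

By (7), $\pi$ is carried by $\{|d|_1\le r\}$. On this set $|\psi_v|^2\ge1/r$, so the noise entering cluster $v$ has intensity at least $\lambda_{\min}(\Sigma)I_2/r$. By Lemma IV.2, $\mathcal V_\infty=\infty$ when $\mu_v\ge\mu_{cr}$. Otherwise,
$$\mathcal V_\infty(d)\ge\frac{\lambda_{\min}(\Sigma)\,\kappa_-}{r\,(1-\mu_v/\mu_{cr})}.$$
Thus every such $\pi$ gives zero mass to the closed set $\{\mu_v\ge\mu_{cr}\}$, which proves the first claim. The function $\mu_v$ is bounded and continuous on $\{d\ge d^0\}$. Jensen's inequality therefore gives the second claim, with $a=\kappa_-/(rb)$. ∎

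### C. Cost of the retuning

The central quantity is
$$\begin{aligned}G&=\omega^T\Big(D-\frac{\mathcal B}{\mu_{cr}}\Big)\omega+V^T\Big(D-\frac{\mathcal B}{\mu_{cr}}\Big)V\\&=\sum_j\Big(1-\frac{\mu_j}{\mu_{cr}}\Big)x_j^TJx_j.\end{aligned}$$
It satisfies $|G|\le K\,d\cdot e$. Because $d^*\in\mathcal R$, it also satisfies
$$(d-d^*)\cdot e\le G.\tag{9}$$

For frozen gains, the variance of a cluster diverges at the threshold, but its weight in $G$ cancels the divergence. Thus $G$ plays the role of the duality gap in a barrier method [13]. We must show that the cancellation survives when the gains move and enter the unstable region.

Let $\delta(d)=\operatorname{dist}(d,\mathcal R)$. This function is bounded on $\{d\ge d^0\}$ and nonincreasing in each coordinate. Its square is $C^1$, with $|\nabla\delta^2|=2\delta$. Theorem IV.3 gives $\langle\delta\rangle\to0$.

**Lemma IV.4.** *Let $\varepsilon>0$, and let $\mathcal D\subset\{d\ge d^0\}$ be compact. There is a positive definite quadratic form $Y(x,d)$ in $x$, with $C^1$ dependence on $d$, such that on $\mathcal D$*
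$$\mathcal L_0Y\le-G+(\kappa_++\varepsilon)\nu+K\delta(1+|x|^2),\qquad-G\le K\delta|x|^2.\tag{10}$$

*Proof.* The point of $\mathcal R$ nearest to $d$ is coordinatewise at least $d$. Enlarge $\mathcal D$ to include these points. The coefficients of $G$ and $\mathcal L_0Y$ will be Lipschitz in $d$, so it suffices to prove (10) on $\mathcal D\cap\mathcal R$. The second inequality is immediate there. Choose $\underline\mu\in(0,\mu_{cr})$ with $\mu_2\ge\underline\mu$ on $\mathcal D$.

There is a smooth family $\Pi_\mu^+\succ0$ on $[\underline\mu,\mu_{cr}]$ with $A_\mu^T\Pi_\mu^++\Pi_\mu^+A_\mu\preceq0$. Near $\mu_{cr}$, use the form
$$|E_\mu y|^2+\int_0^\infty\big|e^{A_\mu t}(I-E_\mu-\bar E_\mu)y\big|^2\,\mathrm dt,\qquad y\in\mathbb R^5.$$
Elsewhere use $\int_0^\infty|e^{A_\mu t}y|^2\,\mathrm dt$, and join the two by a partition of unity.

Let $\hat\Pi(\mu)$ be a smooth, positive definite family on $\mathbb R$ that equals $\Pi_\mu+\varepsilon'\Pi_\mu^+$ on $[\underline\mu,\mu_{cr}]$ and $\frac T2J+\varepsilon'I$ at zero. For small $\varepsilon'>0$, its $(p,q)$ block has trace at most $\kappa_++\varepsilon$ at all these points. Set
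$$Y=\sum_jx_j^T\hat\Pi(\mu_j)x_j.$$
The blocks of this form are $M^{1/2}\hat\Pi_{il}(M^{1/2}\mathcal BM^{1/2})M^{1/2}$. A smooth function of a symmetric matrix is $C^1$ in that matrix [14, Sec. V.3], so $Y$ is $C^1$ in $d$, even at repeated eigenvalues.

On $\mathcal D\cap\mathcal R$, the drift part of $\mathcal L_0Y$ is at most $-G$. This follows from
$$A_\mu^T\Pi_\mu+\Pi_\mu A_\mu=-(1-\mu/\mu_{cr})J$$
for $j\ge2$, and from the drift $-x_1/T$ for $j=1$.

Since $\sum_j\psi_j\psi_j^T=M$, the $(p,q)$ block of $Y$ is at most $(\kappa_++\varepsilon)I_2\otimes M$. The noise part of $\mathcal L_0Y$ is therefore at most $(\kappa_++\varepsilon)\nu$. ∎

**Lemma IV.5.** *In the limit (5), $\limsup\langle G\rangle\le\kappa_+\nu$.*

*Proof.* Take $Y$ from Lemma IV.4 for $\mathcal D=\{d\ge d^0:|d|_1\le r+2\}$. Choose $L\ge1$ such that $\partial Y/\partial d_i\le(L-1)Y$ on $\mathcal D$, and put
$$w(d)=e^{-L|d|_1}\,(r+2-|d|_1)_+^2.$$
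Then $\partial w/\partial d_i\le-Lw$, and $|x|^2\le K\Phi$ on the support of $w$.

*Step 1: oscillations outside $\mathcal R$ carry vanishing energy.* The function $U=w\delta^2$ satisfies $\partial U/\partial d_i\le-U$ and $|\nabla U|\le K\delta$. Hence
$$\mathcal LU\le\sigma\,(K\delta-\eta\,U\,\mathbf1\cdot e).$$
Since $\langle\delta\rangle\to0$, (6) gives $\langle U\,\mathbf1\cdot e\rangle\to0$. Next, (8) gives
$$\mathcal L(US)\le-U\,(d\cdot e+|z|^2)+KU(1+\mathbf1\cdot e)+K\sigma\Phi.$$
Thus $\langle w\delta^2|x|^2\rangle\to0$. By the Cauchy–Schwarz inequality and (7),
$$\langle w\delta|x|^2\rangle\to0.\tag{11}$$

*Step 2: the quartic term caused by adaptation vanishes.* Let $Z=wY$. Then $\partial Z/\partial d_i\le-Z$, and (10) gives
$$\mathcal LZ\le K+Kw\delta|x|^2+K\sigma\Phi-\sigma\eta\,Z\,\mathbf1\cdot e.$$
Also $|\nabla_xZ|^2\le KZ$. For $N\ge1$, with $K$ independent of $N$, it follows that
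$$\mathcal L\big[N\Theta(Z/N)\big]\le K1_{\{Z\ge N\}}+Kw\delta|x|^2+K\sigma\Phi-\sigma\eta\,1_{\{Z\ge2N\}}Z\,\mathbf1\cdot e.$$
Since $\langle Z\rangle$ is bounded, (6) and (11) yield
$$\limsup\sigma\big\langle1_{\{Z\ge2N\}}Z\,\mathbf1\cdot e\big\rangle\le K/N.$$
The contribution of $\{Z<2N\}$ is at most $2N\sigma\langle\mathbf1\cdot e\rangle$, which tends to zero. Letting $N\to\infty$ gives
$$\sigma\langle Z\,\mathbf1\cdot e\rangle\to0.\tag{12}$$

*Step 3: the bound on $G$.* Let $\phi(d)\in[0,1]$ be smooth, equal to one for $|d|_1\le r$ and to zero for $|d|_1\ge r+1$. The weight $w$ is bounded away from zero on the support of $\phi$. By (10),
$$\mathcal L(\phi Y)\le-\phi G+(\kappa_++\varepsilon)\nu+K\big(\delta+w\delta|x|^2+\sigma Z\,\mathbf1\cdot e+\sigma\Phi\big).$$
By (7), (11), (12) and $\langle\delta\rangle\to0$, the average of the last bracket tends to zero. Hence (6) gives $\limsup\langle\phi G\rangle\le(\kappa_++\varepsilon)\nu$.

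Finally, $\langle(1-\phi)|G|\rangle\to0$ by (7), and $\varepsilon$ is arbitrary. ∎

**Theorem IV.6.** *Under Assumption A, and in particular when $4\rho k\ge1$, the system (2)–(3) satisfies the following bounds in the limit (5):*
$$\limsup\big\langle|c(d)-c^*|\big\rangle\le\kappa_+\,\eta\sum_i m_i^0\Sigma_i,\tag{13}$$
$$\liminf\big\langle c(d)-c^*\big\rangle\ge a\,c^*\eta\,\lambda_{\min}(\Sigma).\tag{14}$$
*The constant $\kappa_+$ depends only on $\rho,k,T$. If every $c_i$ is $\alpha$-strongly convex, then also*
$$\limsup\big\langle|d-d^*|^2\big\rangle\le2\kappa_+\eta\nu/\alpha.\tag{15}$$

*Proof.* By (9) and convexity,
$$\mathcal L\,\tfrac12|d-d^*|^2=\sigma(d-d^*)\cdot(\eta e-\nabla c)\le\sigma\big[\eta G-(c(d)-c^*)\big].$$
Both $|G|$ and $c$ are at most $K\Phi$. Thus (6) and Lemma IV.5 give $\limsup\langle c-c^*\rangle\le\kappa_+\eta\nu$. Since
$$|c-c^*|\le c-c^*+2c^*1_{\{d\notin\mathcal R\}},$$
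Theorem IV.3 gives (13).

For (14), let $d\in\mathcal R$ with $d\ge d^0$, and put $\gamma=\mu_v/\mu_{cr}\le1$. Then $\gamma d\in\mathcal R$, so the larger vector $(1-\gamma)d^0+\gamma d$ is feasible in (1). Convexity gives $c^*\le\gamma c(d)$, and hence
$$c(d)-c^*\ge(1-\gamma)c^*.$$
Outside $\mathcal R$ we have $c-c^*\ge-c^*$, and the fraction of time spent there vanishes. Theorem IV.3 now gives (14).

Under strong convexity, $c-c^*\ge\frac\alpha2|d-d^*|^2$ at feasible points, and $|d-d^*|^2\le K(1+\Phi)$ everywhere. By (7) and Theorem IV.3, the infeasible points contribute $o(1)$ to the average. This proves (15). ∎

*Remark.* If $c^*>0$, the excess cost is of exact order $\eta$ as $\eta\to0$. Small cost error does not require large mean oscillations. For noise $\Sigma=\varsigma^2\Sigma_0$, choose $\eta=1/\varsigma$. The limiting excess cost and the mean-square frequency and voltage deviations are then all $O(\varsigma)$ as $\varsigma\to0$.

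## V. Numerical Illustration

The following values are calculated from (1) and (4). They are not time-domain simulations.

Consider the two-area system of [2], with $\rho=1.4$, $k=3$ and $m_i^0=3\%$. We take $T=10$, as in [3]. Equation (4) gives $y\approx2.546$ and $\mu_{cr}\approx1.964$, close to the reported $1.97$. We represent the nominal matrix $C$ by the path Laplacian with weights $(0.5,\,0.1,\,1)$. Its largest eigenvalue, $2.055$, agrees with the reported $2.06$.

For $c_i=(d_i/d_i^0-1)^2$, the optimality conditions of (1) give $d_i^*/d_i^0-1\approx0.0486\,\psi_i^2$. Here $\psi\approx(-0.029,\,0.084,\,-1,\,0.952)$ is the critical eigenvector at $d^*$. The optimal gains are
$$m^*\approx(3.00,\ 3.00,\ 2.86,\ 2.87)\%.$$
By (15), rule (2) concentrates near this setting when $\eta\nu$ is small. Area I is left almost unchanged, although no inverter is told which area is critical. Retuning inverter 3 alone, as in [2], requires $m_3\approx2.75\%$ and costs about twice as much.

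Next, connect $v\ge3$ identical inverters to a passive hub through equal reactances $X$. Then $\mathcal B=(I-\mathbf1\mathbf1^T/v)/X$. With identical quadratic costs and an unstable nominal setting, $d_i^*=1/(\mu_{cr}X)$. The critical eigenvalue has multiplicity $v-1$, so the sensitivity formula for a simple eigenvalue does not apply, but Theorem IV.6 does.

For comparison, take any static rule that sees only an inverter's own data and $\mathcal B_{ii}$, and that stabilizes every network. It must stabilize two identical inverters with the same $\mathcal B_{ii}$. It must therefore choose
$$d_i>2\mathcal B_{ii}/\mu_{cr}=2(1-1/v)\,d_i^*.$$
On a large hub network, such a rule gives up nearly half of the available droop. Its cost ratio to $c^*$ is unbounded as the nominal setting approaches the threshold.

## VI. Conclusion

In the linearized uniform model with a single transversal threshold, ambient oscillations carry the information needed to retune a microgrid. With slow adaptation, the local rule (2) gives stabilizing gains for almost all of the time. Its mean cost is within (13) of the centralized optimum.

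These are statements about expected time averages. We give no convergence rate in (5) and no bound on the peak of the first transient from an unstable setting. The optimality proof relies on the decomposition into clusters, and the cases of nonuniform $R/X$ ratios and nonlinear, loaded networks remain open.

## References

[1] I. P. Nikolakakos, H. H. Zeineldin, M. S. El-Moursi and N. D. Hatziargyriou, "Stability evaluation of interconnected multi-inverter microgrids through critical clusters," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[2] A. Gorbunov, P. Vorobev and J. C.-H. Peng, "Identification and stabilization of critical clusters in inverter-based microgrids," arXiv:2007.09347, 2020.

[3] A. Gorbunov, J. C.-H. Peng, J. W. Bialek and P. Vorobev, "Identification of stability regions in inverter-based microgrids," arXiv:2111.01028, 2021.

[4] L. Huang *et al.*, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

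[5] A. Gorbunov *et al.*, "Systematic SDP search for decentralized stability certificates," arXiv:2610.02904, 2026.

[6] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, 1984.

[7] D. T. Gavel and D. D. Šiljak, "Decentralized adaptive control: Structural conditions for stability," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[8] L. Moreau and E. Sontag, "Balancing at the border of instability," *Phys. Rev. E*, vol. 68, 020901, 2003.

[9] L. R. Duong, D. Lipshutz, D. J. Heeger, D. B. Chklovskii and E. P. Simoncelli, "Adaptive whitening in neural populations with gain-modulating interneurons," *Proc. ICML*, 2023.

[10] T. Leleu, Y. Yamamoto, P. L. McMahon and K. Aihara, "Destabilization of local minima in analog spin systems by correction of amplitude heterogeneity," *Phys. Rev. Lett.*, vol. 122, 040607, 2019.

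[11] Y. Dong and W. Cui, "Decentralized gain learning for voltage control via local trajectory convolution," arXiv:2609.30602, 2026.

[12] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in *Applied Stochastic Analysis*, Springer, 1992.

[13] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge Univ. Press, 2004, ch. 11.

[14] R. Bhatia, *Matrix Analysis*, Springer, 1997.
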